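# Linear Continuous Invariance Learning Needs an Exponential Penalty Weight under Brownian Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous Invariance Learning (CIL) avoids cutting a continuous domain index into discrete domains. It instead penalizes a representation when the label helps to regress the index. We ask how heavy this penalty must be when the classes are Gaussian, the featurizer is linear, and the means of $d$ spurious features drift as independent Brownian motions.

With probability at least $1-e^{-cd}$ over the drift, every near-minimizer of the population CIL objective stays close to the unpenalized solution for all weights up to $e^{cd}$. This holds for both the L2 and L1 versions. Replacing the regressors with $K$-way domain classifiers, $K\le cd/\log d$, leaves a lower bound of $e^{cd/K}$.

For scalar featurizers and drift of bounded total size, the L2 and classifier bounds are tight up to a factor $\log d$ in the exponent. In that same setting, REx on merged domains recovers the invariant predictor with polynomial weight and sample size.

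## 1 Introduction

Invariance learning seeks a representation $\Phi(x)$ whose relation to the label $y$ does not change with the domain $t$ (Arjovsky et al., 2019). When $t$ is continuous, each domain may contain a single sample, and per-domain penalties such as REx (Krueger et al., 2021) become noisy.

Lin et al. (2024) propose CIL for this situation. It compares a regression of $t$ on $\Phi(x)$ with a regression of $t$ on $(\Phi(x),y)$. They prove that the penalty vanishes exactly when $\mathbb E[t\mid\Phi,y]=\mathbb E[t\mid\Phi]$, and they give a finite-sample bound for the penalized objective. They also argue that merging nearby domains is a weaker approach.

These results leave open how large the penalty is on a spurious representation. A drift that is symmetric in time escapes it entirely, but one could hope that typical drifts are easy to detect.

**A case study on Brownian drift.** We test this hope on the Gaussian model of Rosenfeld et al. (2021), with spurious means that follow a random path. When the drift has bounded total size, the L2 constraint does identify the invariant predictor among scalar linear featurizers, up to an error that vanishes as $d$ grows. However, the weight needed to enforce it lies between $e^{cd}$ and $e^{Cd\log d}$.

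**Richer domain predictors.** The lower bound holds for unrestricted regressors, so larger networks do not help. Predicting more about $t$ does help. With a $K$-way domain classifier, $K\le cd/\log d$, the critical weight lies between $e^{cd/K}$ and $e^{C(d/K)\log d}$.

**Our approach.** We find a combination of the Brownian paths whose first $J\approx d/(K\log d)$ moments agree exactly across $K$ time windows. Gaussian noise hides the remaining differences up to an exponentially small error.

For this Gaussian model, our contributions are:

- An exponential lower bound on the penalty weight for linear featurizers, and on the sample size needed to reject a particular spurious featurizer by the L2 criterion (Theorem 1).
- An upper bound that matches up to a logarithm in the exponent, for scalar featurizers, bounded total drift, and the L2 or classifier penalty (Theorem 2).
- A polynomial guarantee for REx on merged domains in the setting of Theorem 2, which separates it exponentially from CIL (Proposition 3).

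## 2 Difficulty of CIL under Brownian Drift

### 2.1 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\mathsf n,\mathsf N$ for the standard normal density and distribution function. For $f$ on $[0,1]$, let $\bar f=\int_0^1f$ and $\operatorname{osc}f=\max f-\min f$. Let $[f]$ be its Hölder seminorm of exponent $1/3$. Constants $c,C>0$ may change between occurrences and never depend on $d$, $K$ or $\tau$.

**Assumption 1.** Let $t\sim\mathrm{Unif}[0,1]$, $y\sim\mathrm{Unif}\{\pm1\}$ and $\xi\sim\mathcal N(0,I_{1+d})$ be independent. The input is

$$x=(x_v,x_s)=y\,(\mu(t)+\xi),\qquad \mu(t)=\big(\mu_v,\ \mu_s+\tau(W(t)-\bar W)\big).$$

Here $W$ is a standard Brownian motion in $\mathbb R^d$, drawn once and then held fixed. The signal strengths $\mu_v>0$ and $|\mu_s|>0$ do not depend on $d$, and $0<\tau\le1$. We put $\bar\mu=(\mu_v,\mu_s)$.

**Remark on the setting.** The coordinate $x_v$ is invariant and the $d$ coordinates of $x_s$ are spurious. At $\tau=1$, each spurious mean moves by order one. At $\tau=d^{-1/2}$, the whole mean vector moves by order one.

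**The objectives.** The featurizer $\Phi=\beta^\top x$ is used as a logit, with risk $R(\beta)=\mathbb E\log(1+e^{-y\beta^\top x})$. The population objective is

$$Q_\lambda(\beta)=R(\beta)+\lambda P(\beta),\qquad P(\beta)=\inf_h\mathbb E\,l(h(\Phi),t)-\inf_g\mathbb E\,l(g(\Phi,y),t),$$

where $h$ and $g$ range over all measurable functions. We consider three losses.

- **L2 and L1.** The losses $l(a,t)=(a-t)^2$ and $l(a,t)=|a-t|$ give the two versions of CIL. For both we set $K=2$.
- **CE$_K$.** Cut $[0,1]$ into $K$ equal bins, and let $l$ be the cross-entropy for predicting the bin $b$. Then $P=I(b;y\mid\Phi)$, the criterion underlying Chang et al. (2020) and Li et al. (2022).

There is a reason to assign $K=2$ to CIL. Draw $e\sim\mathrm{Bernoulli}(t)$. Conditional means of $t$ are then conditional probabilities of $e=1$, so the L2 constraint says exactly that $y\perp e\mid\Phi$. It is invariance across two mixtures of domains.

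**Two predictors.** Let $\beta^{\rm inv}=(2\mu_v,0)$ and $\beta^{\rm sp}=2\bar\mu$. The first is the best predictor that uses only $x_v$, and its error is $\mathsf N(-\mu_v)$ in every domain. In the reversed domain with mean $(\mu_v,-\mu_s)$, the second has error $\mathsf N\big((|\mu_s|^2-\mu_v^2)/|\bar\mu|\big)$. For $\mu_v=1$ and $|\mu_s|=2$, these errors are about 16% and 91%.

### 2.2 The Exponential Lower Bound

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\eta>0$. There are $c>0$ and $d_0$, depending only on $\eta,\mu_v,|\mu_s|$, with the following property. Let $d\ge d_0$, and use L2, L1, or CE$_K$ with $2\le K\le cd/\log d$. With probability at least $1-e^{-cd}$ over $W$:*

*(a) Some $\beta^\dagger$ satisfies*

$$|\beta^\dagger-\beta^{\rm sp}|\le\eta,\qquad \operatorname{osc}\big(\beta^{\dagger\top}\mu(\cdot)\big)\ge c\tau/\sqrt K,\qquad P(\beta^\dagger)\le e^{-2cd/K}.$$

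*(b) For every $0\le\lambda\le e^{cd/K}$, each $\beta$ with $Q_\lambda(\beta)\le\inf Q_\lambda+c$ satisfies $|\beta-\beta^{\rm sp}|\le\eta$.*

*(c) In the L2 case, take any level-$\alpha$ test of the hypothesis $\mathbb E[t\mid\Phi,y]=1/2$, based on $n$ independent copies of $(t,\Phi,y)$. It rejects $\Phi=\beta^{\dagger\top}x$ with probability at most $\alpha+ne^{-cd}$.*

**Proof sketch.** The full proof is in Appendix D. A Brownian path consists of $K$ independent bridges, one per bin, together with $K$ increments. By the pigeonhole principle, the bins share their first $J$ moments to accuracy $d^{-O(1)}$ with probability at least $e^{-CKJ\log d}$.

A single path almost never has this property. When the probability exceeds $e^{-cd}$, however, some unit combination of half the coordinates has it, and this combination can be chosen close to the direction of $\mu_s$. A Newton iteration in the remaining coordinates makes the moments agree exactly. A Hermite expansion then bounds the penalty.

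**Implications for CIL.** Part (b) includes $\lambda=0$. Thus CIL returns nearly the same predictor as plain risk minimization throughout an exponentially long range of weights. If $|\mu_s|>\mu_v$ and $\eta$ is small, this predictor is worse than chance in the reversed domain. At $\tau=1$ and $K=2$, the featurizer in (a) has a class mean that changes by a constant over time, yet its penalty is exponentially small.

Proposition 2 of Lin et al. (2024) bounds the objective value of the learned model in terms of its infimum. In our setting, no sharpening of such a bound can yield the invariant predictor at subexponential weight, because every near-minimizer is spurious.

## 3 A Nearly Matching Upper Bound, and Merged Domains

The next result shows that the penalty in Theorem 1 cannot be made much smaller.

**Theorem 2.** *Suppose Assumption 1 holds with $\tau=d^{-1/2}$, and fix $\eta>0$. Use L2, or CE$_K$ with $2\le K\le d$. There is $C=C(\mu_v,|\mu_s|)$ such that, for all large $d$, with probability at least $1-2e^{-d}$,*

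$$P(\beta)\ge d^{-Cd/K}\quad\text{for every }\beta\ne0\text{ with }|\beta_s|\ge|\beta|/d.$$

*On this event, if $\lambda\ge d^{Cd/K}$ and $Q_\lambda(\beta)\le Q_\lambda(\beta^{\rm inv})$, then $|\beta-\beta^{\rm inv}|\le\eta$.*

**Proof sketch.** A very small penalty forces at least $8d$ moment equations to hold approximately. We show that these equations are nondegenerate as functions of the Brownian path. A featurizer has only $d+1$ parameters, so a union bound excludes all featurizers at once. See Appendix E.

**Discussion on merging domains.** By Theorems 1 and 2, polynomial weight for CE$_K$ requires $K\gtrsim d/\log d$, and $K\asymp d$ suffices. Merging also works with finite samples.

**Proposition 3.** *Suppose Assumption 1 holds with $\tau=d^{-1/2}$. Divide $n\ge d^8$ independent samples among $K=d^3$ equal bins of $[0,1]$, with empirical risks $\hat R_b$. Let $\hat\beta$ minimize the REx objective*

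$$\frac1K\sum_b\hat R_b(\beta)+d^3\operatorname{Var}_b\hat R_b(\beta).$$

*Then $|\hat\beta-\beta^{\rm inv}|\to0$ in probability as $d\to\infty$.*

The proof is in Appendix F. We have not optimized the exponents.

## 4 Conclusion and Discussion

With scalar linear featurizers and Brownian drift of bounded total size, L2 regression of the domain index identifies the invariant predictor, but only at an exponential penalty weight. Up to a logarithm in the exponent, it is as strong as splitting time into two domains. A fine split needs only polynomial weight. Closing the logarithmic gap, and treating several smooth regression targets together, remain open.

## References

- M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
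- S. Chang, Y. Zhang, M. Yu, T. Jaakkola. Invariant rationalization. ICML, 2020.
- Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, A. Risteski. Iterative feature matching: Toward provable domain generalization with logarithmic environments. NeurIPS, 2022.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- P. Kamath, A. Tangella, D. Sutherland, N. Srebro. Does invariant risk minimization capture invariance? AISTATS, 2021.
- B. Klartag, O. Regev. Quantum one-way communication is exponentially stronger than classical communication. arXiv:1009.3640; STOC, 2011.
- D. Krueger et al. Out-of-distribution generalization via risk extrapolation (REx). ICML, 2021.
- B. Li et al. Invariant information bottleneck for domain generalization. AAAI, 2022.
- Y. Lin, F. Zhou et al. Continuous invariance learning. arXiv:2310.05348; ICLR, 2024.
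- G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 1998.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.
- Y. Wald, A. Feder, D. Greenfeld, U. Shalit. On calibration and out-of-domain generalization. NeurIPS, 2021.
- Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
- Y. Zhou et al. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

## A Limitations

The results are asymptotic in $d$, and the constant in the exponent is small. They make no prediction about the experiments of Lin et al. (2024).

Theorem 1(b) concerns the population objective, and Theorem 1(c) concerns tests of one featurizer. We do not analyze the empirical CIL minimizer with exponential weight and few samples. Theorem 2 does not cover L1 or vector-valued featurizers.

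## B Related Work

**Failures of invariance learning.** The closest work is Rosenfeld et al. (2021). They show that linear IRM fails with at most $d$ nondegenerate Gaussian environments and succeeds with more. Chen et al. (2022) and Wald et al. (2021) give related negative and positive results with varying covariances.

Those theorems do not apply to merged domains, which are mixtures of Gaussians. Equalizing the bin means matches only one moment, and Theorem 2 shows that two mixtures can already suffice for identification.

Rosenfeld et al. also obtain an exponentially small penalty. They use a nonlinear featurizer that agrees with the invariant one on nearly all training inputs. Ours is linear and uses spurious features on typical inputs.

Kamath et al. (2021) show that the IRMv1 relaxation can fail with infinitely many environments. Zhou et al. (2026) prove parametric rates assuming a well-conditioned invariance criterion, as well as a conditional computational lower bound. Our bounds are unconditional and estimate the conditioning of a specific criterion.

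**Techniques.** Lemma 3 is the standard Hermite argument for moment matching (Cai and Low, 2011; Wu and Yang, 2020). Lemma 1 adapts the measure-growth argument that Lueker (1998) used for random subset sums. Klartag and Regev (2011) used hypercontractivity to study random sections of arbitrary sets. We use these lemmas as tools and claim no priority for them.

## C Auxiliary Results

Let $\gamma$ be Wiener measure on $C[0,1]$. We use four standard facts.

**(F1)** Let $B,B'$ be independent Brownian motions, $0\le r<1$, and $\tilde B=rB+\sqrt{1-r^2}B'$. Hypercontractivity and its reverse (Nelson, 1973; Borell, 1982) give, for Borel sets $A,S$,

$$(\gamma(A)\gamma(S))^{1/(1-r)}\le\mathbb P(B\in S,\tilde B\in A)\le(\gamma(A)\gamma(S))^{1/(1+r)}.$$

**(F2)** A standard Gaussian $N\times M$ matrix with $N\le M/4$ has all $N$ singular values at least $\sqrt M/4$, except with probability $e^{-M/32}$ (Davidson and Szarek, 2001).

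**(F3)** By Doob's inequality and Gaussian concentration, $\max_t|W(t)|\le4\sqrt d$, except with probability $e^{-2d}$.

**(F4)** On an interval of length at least 2, a polynomial $G$ of degree at most $J$ satisfies $\|G'\|_\infty\le J^2\|G\|_\infty$ (Markov's inequality).

**The drift-free risk.** Put $R_0(\beta)=\mathbb E\log(1+e^{-\beta^\top(\bar\mu+\xi)})$. Jensen's inequality in $t$ gives $R\ge R_0$, with equality when $\beta_s=0$.

The function $R_0$ is Lipschitz, coercive and strictly convex. Its minimizer is the Bayes logit $\beta^{\rm sp}$, and its minimizer on $\{\beta_s=0\}$ is $\beta^{\rm inv}$. It depends only on $\beta_v$, $\beta_s^\top\mu_s$ and $|\beta_s|$, so the following hold uniformly in $d$.

**(R1)** For each $\eta>0$ there is $\Delta>0$ such that $R_0(\beta)\le R_0(\beta^{\rm sp})+\Delta$ implies $|\beta-\beta^{\rm sp}|\le\eta$.

**(R2)** If $|\beta_s|=o(1)$ and $R_0(\beta)\le R_0(\beta^{\rm inv})+o(1)$, then $|\beta-\beta^{\rm inv}|=o(1)$.

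**Lemma 1.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $A$ be Borel with $\gamma(A)\ge e^{-L}$, where $L\ge1$. Let $0<\rho<1$ and $M\ge C_0L/\rho^2$, and let $B_0,\dots,B_M$ be independent Brownian motions. With probability at least $1-e^{-L}-2e^{-c_0M}$, some unit $w\in\mathbb R^M$ satisfies*

$$\sqrt{1-\rho^2}\,B_0+\rho\sum_{i=1}^Mw_iB_i\in A.$$

*Proof.* **One growth step.** Let $S$ have measure $q\in(0,1/2]$. Choose $\theta\in(0,\pi/2)$ with $\sin^2\theta=1/(2\log(1/q))$. For a Brownian motion $B$, put

$$S(B)=\{f:f\cos\theta+B\sin\theta\in S\},\qquad X=\gamma(S(B)\setminus S).$$

Use (F1) and $(1-\cos\theta)/(1+\cos\theta)\ge\sin^2\theta/4$ to get

$$\mathbb EX\ge q-q^{2/(1+\cos\theta)}\ge q(1-e^{-1/8})\ge q/9.$$

Two independent choices of $f$ with the same $B$ give paths with correlation $\sin^2\theta$. Hence

$$\mathbb EX^2\le\mathbb E\,\gamma(S(B))^2\le q^{2/(1+\sin^2\theta)}\le eq^2.$$

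By Paley–Zygmund, $\gamma(S\cup S(B))\ge\frac{19}{18}q$ with probability at least $1/900$.

**Iteration.** Let $\gamma(S_0)\ge e^{-L'}$ with $L'\ge1$. Set $S_j=S_{j-1}\cup S_{j-1}(B_j)$ until the measure exceeds $1/2$. By induction, each $f\in S_j$ admits a unit vector $(w_0,\dots,w_j)$ with $w_0f+\sum_{i=1}^jw_iB_i\in S_0$.

At most $19L'$ successful steps are needed. If $M\ge CL'$, a Chernoff bound shows that the process stops within $M/2$ steps, except with probability $e^{-c_0M}$. One of the unused $B_i$ then lies in the final set, except with probability $2^{-M/2}$. Thus a unit combination of $B_1,\dots,B_M$ lies in $S_0$.

**The prescribed direction.** Put $r=\sqrt{1-\rho^2}$, $L'=4L/\rho^2$ and $A_B=\{f:rB+\rho f\in A\}$. Let $S=\{B:\gamma(A_B)<e^{-L'}\}$. Since $1-r\ge\rho^2/2$, (F1) gives

$$(\gamma(A)\gamma(S))^{2/\rho^2}\le e^{-L'}.$$

Therefore $\gamma(S)\le e^{-L}$. Conditionally on $B_0\notin S$, apply the iteration to $S_0=A_{B_0}$. ∎

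**Lemma 2.** *Let $\phi$ be integrable on $[0,1]$. Suppose that $\phi\ge\kappa>0$, or $\phi\le-\kappa$, on an interval of length $\ell$. Then $\operatorname{Var}\int_0^1\phi B\ge\kappa^2\ell^3/12$ for a Brownian motion $B$.*

*Proof.* The variance equals $\int_0^1\Psi^2$, where $\Psi(s)=\int_s^1\phi$. On the interval, $|\Psi(s)-\Psi(s')|\ge\kappa|s-s'|$. Integrating over it gives

$$\int\Psi^2\ge\frac1{2\ell}\iint(\Psi(s)-\Psi(s'))^2\ge\frac{\kappa^2\ell^3}{12}.\qquad∎$$

**Lemma 3.** *Let $K\ge2$ and $J\ge1$. Suppose $\mathbb E\delta(t)=0$ and $|\delta|\le K^{-1/2}$. Let $\psi(t)$ be bounded, with $\mathbb E|\psi|\le2$ and $\mathbb E[\psi\delta^j]=0$ for $0\le j\le J$. If $Z$ is $\delta(t)$ plus independent standard normal noise, then*

$$\mathbb E\big[\mathbb E[\psi\mid Z]^2\big]\le\frac7{K^{J+1}(J+1)!}.$$

*Proof.* By Jensen's inequality, the density of $Z$ satisfies $\mathsf n(z)\mathbb Ee^{z\delta-\delta^2/2}\ge e^{-1/4}\mathsf n(z)$. Also

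$$\mathbb E[\psi\,\mathsf n(z-\delta)]=\mathsf n(z)\sum_j\mathbb E[\psi\delta^j]\frac{\mathrm{He}_j(z)}{j!}.$$

Orthogonality of the Hermite polynomials bounds the quantity in the lemma by $4e^{1/4}\sum_{j>J}K^{-j}/j!$. Successive terms have ratio at most $1/6$. ∎

## D Proof of Theorem 1

Rotate the spurious coordinates so that $\mu_s=|\mu_s|e_1$. Parametrize bin $b$ by $s\in[0,1]$, using $t_b(s)=(b-s)/K$ for odd $b$ and $t_b(s)=(b-1+s)/K$ for even $b$.

**Lemma 4.** *Fix $\sigma,\rho\in(0,1/4]$, and let $\omega(s)=1$ or $\omega(s)=s$. There is $c_1>0$ such that the following holds for large $d$, whenever $K\ge2$, $J\ge1$ and $KJ\le c_1d/\log d$. With probability at least $1-e^{-c_1d}$, there is $v$ with $|v|\ge1$ and $|v-e_1|\le2\rho$ for which $f=v^\top W$ satisfies*

$$\|f\|_\infty\le2\sigma/\sqrt K,\qquad\operatorname{osc}f\ge\sigma/(2\sqrt K),$$

*and*

$$\int_0^1\omega(s)\,G(f(t_b(s)))\,ds\ \text{ is independent of }b,\text{ for every polynomial }G\text{ of degree at most }J.\tag{1}$$

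*Proof.* Put $\epsilon=d^{-42}$, and let $T_j$ denote the Chebyshev polynomials.

**Step 1: a set of nearly balanced paths.** Choose $H=H(\sigma)$ so that a standard Brownian bridge $U$ satisfies

$$\|U\|_\infty\le\sigma,\qquad\operatorname{osc}U\ge\sigma,\qquad[U]\le H$$

with probability $p>0$. Give each such bridge a record with two parts.

- The first is the smallest interval $I$ with endpoints in $\epsilon\mathbb Z$ that contains its range. Let $\iota$ be the increasing affine map taking $I$ onto $[-1,1]$.
- The second lists $\int_0^1\omega\,T_j(\iota(U))$ for $1\le j\le J$, rounded down to $\epsilon\mathbb Z$.

There are at most $(3/\epsilon)^{J+2}$ records. Fix a most likely one, $(I,r_1,\dots,r_J)$.

For a path $f$ with $f(0)=0$, let $f^{\rm lin}$ be its linear interpolant at the bin endpoints. Put

$$U_b=\sqrt K\,(f-f^{\rm lin})\circ t_b,\qquad\zeta_b=\sqrt K\,\big(f(b/K)-f((b-1)/K)\big).$$

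Under $\gamma$, the $U_b$ are standard bridges and the $\zeta_b$ are standard normals, all independent. Let $A$ be the set where every $U_b$ has the chosen record and every $|\zeta_b|\le\epsilon/K$. For large $d$,

$$\gamma(A)\ge\Big(p\,(\epsilon/3)^{J+2}\frac{\epsilon}{2K}\Big)^K\ge e^{-200KJ\log d}\ge e^{-200c_1d}.$$

**Step 2: reaching this set.** Let $M=\lfloor(d-1)/2\rfloor$. For small $c_1$, Lemma 1 applies with $L=200c_1d$. It gives a unit $w$ such that

$$f_0=\sqrt{1-\rho^2}\,W_1+\rho\sum_{i=1}^Mw_iW_{1+i}\in A.$$

Condition on these coordinates. Let $W'$ be the vector of the next $M$ coordinates, which is independent of them.

Put $u_b=\iota(\sqrt Kf_0\circ t_b)$. The slope of $\iota$ is at most $2/\sigma$, and $\sqrt K\|f_0^{\rm lin}\|_\infty\le\epsilon$. Hence $\|u_b-\iota(U_b)\|_\infty\le C\epsilon$ and $[u_b]\le C$. The minimum and maximum of $u_b$ are within $C\epsilon$ of $-1$ and $1$.

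Define $F:\mathbb R^M\to\mathbb R^{KJ}$ by

$$F_{b,j}(\alpha)=\int_0^1\omega(s)\,T_j\big(u_b(s)+\alpha^\top W'(t_b(s))\big)\,ds-r_j.$$

On $I^+=[-1-d^{-2},1+d^{-2}]$ we have $|T_j|\le5$ for $j\le d$. By (F4), $|T_j'|\le5d^2$ and $|T_j''|\le5d^4$ there. On the event (F3), all arguments stay in $I^+$ when $|\alpha|\le d^{-23}$. For such $\alpha$,

$$|F(0)|\le Cd^{5/2}\epsilon,\qquad\|DF(\alpha)-DF(0)\|\le Cd^{11/2}|\alpha|.\tag{2}$$

**Step 3: the Jacobian.** The columns of $D=DF(0)$ are independent centered Gaussians with a common covariance $\Sigma$. For a unit vector $a=(a_{b,j})$, put $G_b=\sum_ja_{b,j}T_j$. Then

$$a^\top\Sigma a=\operatorname{Var}\int_0^1\phi\,W'_1,\qquad\phi(t_b(s))=K\omega(s)G_b'(u_b(s)).$$

Choose $b$ with $\sum_ja_{b,j}^2\ge1/K$. Under the arcsine law on $[-1,1]$, $G_b$ has mean zero and mean square at least $1/(2K)$. Thus $\Gamma=\max_{I^+}|G_b'|\ge1/(3\sqrt K)$.

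A maximizer $z^*$ lies within $2d^{-2}$ of the range of $u_b$. Since $[u_b]\le C$, we have $|u_b-z^*|\le3d^{-2}$ on an interval of length $cd^{-6}$. By (F4), $|G_b''|\le J^2\Gamma\le d^2\Gamma/6$ on $I^+$. So $G_b'(u_b)$ has constant sign and modulus at least $\Gamma/2$ on that interval. On its right half, $\omega\ge cd^{-6}$.

Lemma 2, with $\kappa\ge c\sqrt Kd^{-6}$ and $\ell\ge cd^{-6}/K$, gives $a^\top\Sigma a\ge cd^{-32}$. Also $KJ\le M/4$. By (F2), except with probability $e^{-M/32}$, the matrix $D$ has full row rank and its pseudoinverse satisfies $\|D^+\|\le Cd^{16}$.

**Step 4: exact balance.** Consider $\alpha\mapsto\alpha-D^+F(\alpha)$ on the ball of radius $d^{-23}$ in the row space of $D$. By (2), its Lipschitz constant is at most $Cd^{-3/2}\le1/2$. It moves the origin by at most $Cd^{-47/2}\le d^{-23}/2$. It therefore has a fixed point $\alpha$. Since $D^+$ is injective, $F(\alpha)=0$.

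Take

$$v=\Big(\sqrt{1-\rho^2},\ \rho w,\ \frac{|I|}{2\sqrt K}\alpha\Big),$$

padded with a zero if needed. For $f=v^\top W$ we have $\iota(\sqrt Kf\circ t_b)=u_b+\alpha^\top W'\circ t_b$. Since $1,T_1,\dots,T_J$ span the polynomials of degree at most $J$, (1) follows.

The bounds on $v$ are immediate. The bounds on $f$ follow from $\|\sqrt Kf\circ t_b-U_b\|_\infty=o(1)$. For small $c_1$, the failure probabilities sum to at most $e^{-c_1d}$. ∎

**Proof of (a).** Apply Lemma 4 with $J=\lfloor c_1d/(K\log d)\rfloor$. Use $\omega(s)=s$ for L2 and $\omega=1$ otherwise. We have $J\ge1$ provided $c\le c_1$.

Put $\beta^\dagger=2(\mu_v,|\mu_s|v)$. The logistic loss is Lipschitz, so

$$|\beta^\dagger-\beta^{\rm sp}|\le4\rho|\mu_s|,\qquad R(\beta^\dagger)\le R_0(\beta^{\rm sp})+C(\rho+\sigma),$$

where $C$ depends only on $\mu_v$ and $|\mu_s|$. Fix $\rho$ and $\sigma$ so that $4\rho|\mu_s|\le\eta$ and $C(\rho+\sigma)\le\Delta/3$, with $\Delta$ from (R1). The oscillation bound follows from Lemma 4.

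Up to an additive constant, $y\Phi/|\beta^\dagger|$ equals $Z=\delta(t)+\mathcal N(0,1)$, where

$$\delta=\frac{2|\mu_s|\tau\,(f-\bar f)}{|\beta^\dagger|},\qquad|\delta|\le\frac{4\sigma}{\sqrt K}\le K^{-1/2}.$$

The pair $(t,Z)$ is independent of $y$. Hence the law of $t$ given $(\Phi,y)$ is its law given $Z$. We bound $P$ by taking $h$ constant.

- **L2.** With $\psi=t-1/2$, we get $P\le\mathbb E[\mathbb E[\psi\mid Z]^2]$. Note that $\psi(t_1(s))=-s/2$ and $\psi(t_2(s))=s/2$.
- **L1.** Put $\psi=\operatorname{sign}(t-1/2)$. We may restrict $g$ to $[0,1]$. The inequality $|t-g|\ge|t-1/2|-(g-1/2)\psi$ gives $P\le\mathbb E|\mathbb E[\psi\mid Z]|$.
- **CE$_K$.** Put $\psi_b=K\mathbf 1\{t\in\text{bin }b\}-1$. Bounding KL divergence by $\chi^2$ divergence gives $P\le I(b;Z)\le K^{-1}\sum_b\mathbb E[\mathbb E[\psi_b\mid Z]^2]$.

In every case, (1) gives $\mathbb E[\psi\delta^j]=0$ for $0\le j\le J$. Since $K(J+1)\ge c_1d/\log d$, Lemma 3 yields

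$$\mathbb E\big[\mathbb E[\psi\mid Z]^2\big]\le7\Big(\frac{e}{K(J+1)}\Big)^{J+1}\le d^{-(J+1)/2}\le e^{-c_1d/(2K)}.\tag{3}$$

Thus $P(\beta^\dagger)\le e^{-c_1d/(4K)}$ for all three losses. Take $c\le c_1/10$.

**Proof of (b).** We have $\lambda P(\beta^\dagger)\le e^{-cd/K}\le1/d$. If $c\le\Delta/3$ and $d$ is large, every $c$-approximate minimizer satisfies

$$R_0(\beta)\le Q_\lambda(\beta)\le Q_\lambda(\beta^\dagger)+c\le R_0(\beta^{\rm sp})+\Delta.$$

Now apply (R1).

**Proof of (c).** Put $u=\mathbb E[t-1/2\mid Z]$. Given $Z$, replace $t$ with probability $2|u|/(1+2|u|)$, by $0$ if $u>0$ and by $1$ otherwise. The resulting law satisfies the null hypothesis exactly. By (3), its total variation distance from the true law is at most $2\mathbb E|u|\le2e^{-c_1d/8}\le e^{-cd}$. For $n$ samples the distance is at most $ne^{-cd}$. ∎

**Remark.** The proof of (b) used only $P\ge0$ and a constant $h$. It therefore applies to any classes $\mathcal H\subseteq\mathcal G$ of domain predictors in which $\mathcal H$ contains the constants. It also applies to vector-valued linear featurizers followed by a linear classifier, since these include $(\beta^{\dagger\top}x,0,\dots,0)$.

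## E Proof of Theorem 2

The penalty is scale invariant, so assume $|\beta|=1$. Write

$$m(t)=\beta^\top\mu(t)=a+w^\top W(t),\qquad w=\tau\beta_s,\qquad d^{-2}\le|w|\le1.$$

Put $\Lambda=|\bar\mu|+10$. On the event (F3), $|a|\le\|m\|_\infty\le\Lambda-2$.

For L2, use the single kernel $\chi_1(t,t')=t-t'$. For CE$_K$, let $\mathbf 1_b$ be the indicator of bin $b$, and use

$$\chi_i(t,t')=\mathbf 1_{2i-1}(t)\mathbf 1_{2i}(t')-\mathbf 1_{2i}(t)\mathbf 1_{2i-1}(t'),\qquad i\le\lfloor K/2\rfloor.$$

Abbreviate $m=m(t)$ and $m'=m(t')$ inside integrals, and define

$$\Theta_i(z)=\iint\chi_i(t,t')\,e^{z(m-m')}e^{-(m^2+m'^2)/2}\,dt\,dt'.$$

**Step 1: the penalty controls $\Theta_i$.** We claim that

$$P(\beta)\ge c\max_i\int_{-1}^1\Theta_i(z)^2\,dz.\tag{4}$$

For L2, put $p(z)=\int\mathsf n(z-m)\,dt$ and $\tilde p(z)=\int t\,\mathsf n(z-m)\,dt$. The penalty is the mean conditional variance of $\mathbb E[t\mid\Phi,y]$ given $\Phi$, so

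$$P=\int\frac{\big(\tilde p(z)p(-z)-\tilde p(-z)p(z)\big)^2}{2p(z)p(-z)\,(p(z)+p(-z))}\,dz.$$

The denominator is at most 1. The expression being squared equals $e^{-z^2}\Theta_1(z)/(2\pi)$, which gives (4).

For CE$_K$, put $p_b(z)=K\int\mathbf 1_b\,\mathsf n(z-m)\,dt$ and $\pi_b(z)=p_b(z)/(p_b(z)+p_b(-z))$. The joint density of $(\Phi,b)$ is at least $c/K$ for $|z|\le1$. Pinsker's inequality gives

$$P\ge\frac cK\int_{-1}^1(\pi_{2i-1}-\pi_{2i})^2\,dz.$$

Over a common denominator, which is at most 1, the difference has numerator $K^2e^{-z^2}\Theta_i(z)/(2\pi)$. This proves (4).

**Step 2: nondegenerate moment equations.** Let $J=\lceil24d/K\rceil$ and $N=\lfloor K/2\rfloor J$, so that $8d\le N\le13d$. Define

$$F(m)=\big(\Theta_i^{(2j-1)}(0)\big)_{i\le\lfloor K/2\rfloor,\ 1\le j\le J}\in\mathbb R^N.$$

On $\{\|m\|_\infty\le\Lambda\}$, the first two Fréchet derivatives of $F$ have norm at most $d^{O(J)}$.

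Call $m$ *regular* if $\|m\|_\infty\le\Lambda$, $[m]\le d^2$, and every bin contains times $t_1<t_2<t_3$ with

$$m(t_2)\ge\max\{m(t_1),m(t_3)\}+d^{-6}.\tag{5}$$

We claim that for regular $m$ and a Brownian motion $B$, the Gaussian vector $DF(m)[B]$ has covariance at least $d^{-O(J)}I_N$.

Take a unit $\alpha\in\mathbb R^N$. Choose $i$ such that $G(z)=\sum_j\alpha_{ij}z^{2j-1}$ has a coefficient of modulus at least $N^{-1/2}$. Define

$$u(z)=\int G(z-m')e^{-m'^2/2}\,dt',\qquad q(z)=\frac{du}{dz}-zu(z).$$

The integral runs over $[0,1]$ for L2 and over bin $2i$ for CE$_K$.

The integrand of $\alpha^\top F$ is symmetric in $(t,t')$. Differentiating gives $\alpha^\top DF(m)[B]=\int\phi B$, where for $t$ in bin $2i-1$,

$$\phi(t)=2e^{-m(t)^2/2}\times\begin{cases}t\,q(m(t))-\tilde q(m(t))&\text{for L2},\\ q(m(t))&\text{for CE}_K.\end{cases}$$

Here $\tilde q$ is defined like $q$, with an extra factor $t'$ in the integral.

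To bound $q$ from below, let $\varrho=8J\Lambda$. Give a polynomial with coefficients $G_k$ the norm $\|G\|_*=\max_k|G_k|\varrho^k$. We can write $u(z)=\nu\,\mathbb EG(z-X)$ with $|X|\le\Lambda$ and $\nu\ge c/K$. The binomial theorem gives

$$\|\mathbb EG(\cdot-X)-G\|_*\le\|G\|_*\sum_{k\ge1}(2J\Lambda/\varrho)^k=\|G\|_*/3.$$

Consequently,

$$\|q\|_*\ge(\varrho-2J/\varrho)\|u\|_*\ge\tfrac23\nu\|G\|_*.$$

Since $\deg q\le2J$ and $\varrho\le Cd$, some coefficient of $q$ has modulus at least $d^{-O(J)}$.

Take times as in (5) in bin $2i-1$, and put $Y=[m(t_2)-d^{-6},\,m(t_2)-d^{-6}/2]$. Lagrange interpolation at $2J+1$ equally spaced points bounds every coefficient of $q$ by $d^{O(J)}\max_Y|q|$. So $|q(z^*)|\ge d^{-O(J)}$ for some $z^*\in Y$.

The path $m$ equals $z^*$ at times $t^-<t_2<t^+$ in this bin. Since $[m]\le d^2$, we have $t^+-t^-\ge d^{-24}/8$. For CE$_K$, the formula for $\phi$ gives $|\phi(t^+)|\ge d^{-O(J)}$. For L2,

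$$\phi(t^+)-\phi(t^-)=2e^{-(z^*)^2/2}(t^+-t^-)\,q(z^*),$$

so the same bound holds at one of the two times.

On this bin, $\phi$ has Hölder seminorm at most $d^{O(J)}$. Lemma 2 therefore applies with $\kappa,\ell\ge d^{-O(J)}$, which proves the claim.

**Step 3: a union bound.** Choose $\Xi=d^{O(J)}$, with $\Xi\ge d^{10}$, that bounds both derivative norms and the norm of the inverse covariance from Step 2. Put $\theta=\Xi^{-8}$. For fixed $(a,w)$, write in law

$$m=m_1+\theta|w|B',\qquad m_1=a+\sqrt{1-\theta^2}\,|w|B,$$

with independent Brownian motions $B$ and $B'$.

Except with probability $e^{-cd^4}$, we have $\|B'\|_\infty\le d^2$ and $[B]\le d^2$, and $m_1$ satisfies (5) in every bin. The first two statements are Gaussian tail bounds. For the third, each bin contains $d^4$ disjoint pairs of consecutive steps of length $d^{-6}$. On each pair, independently and with probability at least $1/40$, $B$ rises and then falls by at least $d^{-3}$.

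If in addition $\|m\|_\infty\le\Lambda-1$, then $m_1$ is regular and

$$\big|F(m)-F(m_1)-\theta|w|\,DF(m_1)[B']\big|\le\Xi^2\theta^2.$$

Given a regular $m_1$, the linear term is Gaussian with covariance at least $\theta^2\Xi^{-2}I_N$. Bounding its density gives

$$\mathbb P\big(\|m\|_\infty\le\Lambda-1,\ |F(m)|\le\Xi^2\theta^2\big)\le(2\Xi^3\theta)^N+e^{-cd^4}\le\theta^{4d}+e^{-cd^4}.$$

The set $\{|a|\le\Lambda,\ d^{-2}\le|w|\le1\}$ contains a $\theta^2$-net of size at most $\theta^{-3d}$. Since $\log(1/\theta)=O(d\log d)$, the union bound over this net is at most $e^{-d}$.

On the event (F3), moving to the nearest net point changes $m$ by at most $5\sqrt d\,\theta^2$. It changes $F(m)$ by at most $\Xi^2\theta^2/2$. Thus, with probability at least $1-2e^{-d}$, every admissible $\beta$ satisfies $|F(m)|\ge\theta^2$.

**Step 4: from moments to the penalty.** It follows that some $\Theta_i$ has a Taylor coefficient of order below $2J$ with modulus at least $d^{-C_2J}$, for a constant $C_2\ge2$. Let $\Pi$ be its Taylor polynomial of degree $k=\lceil C_2J\log d\rceil$. Then $\Pi$ has a coefficient of modulus at least $e^{-k}$.

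Expansion in Legendre polynomials bounds each coefficient of $\Pi$ by $10^k\|\Pi\|_{L^2[-1,1]}$. The $j$th Taylor coefficient of $\Theta_i$ has modulus at most $(2\Lambda)^j/j!$, so $|\Theta_i-\Pi|\le100^{-k}$ on $[-1,1]$ for large $d$. Therefore

$$\|\Theta_i\|_{L^2[-1,1]}\ge(10e)^{-k}-2\cdot100^{-k}\ge d^{-O(J)}.$$

Together with (4) and $J\le25d/K$, this proves the bound on $P$.

Finally, suppose $\lambda\ge d^{Cd/K}$ and $Q_\lambda(\beta)\le Q_\lambda(\beta^{\rm inv})=R_0(\beta^{\rm inv})<1$. Then $P(\beta)<d^{-Cd/K}$, so $|\beta_s|\le|\beta|/d$. Also $R_0(\beta)\le R_0(\beta^{\rm inv})$, which bounds $|\beta|$ by a constant. Now apply (R2). ∎

## F Proof of Proposition 3

Choose a constant radius such that $R_0\ge2$ on the sphere of that radius about the origin. Let $\mathcal B$ be the closed ball it bounds, and work on the event (F3).

**Population variance.** For $\beta\in\mathcal B$, the function $m(t)=\beta^\top\mu(t)$ is bounded by a constant. The risk $R^t(\beta)$ in domain $t$ is a function of $m(t)$ whose slope lies in $[-1,-c]$ on this range.

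The centered Brownian motion has the expansion

$$W(t)-\bar W=\sum_{k\ge1}\frac{\sqrt2\cos(\pi kt)}{\pi k}\,g_k,$$

with independent $g_k\sim\mathcal N(0,I_d)$. Apply (F2) to $g_1,\dots,g_{4d}$. With probability $1-o(1)$, uniformly on $\mathcal B$,

$$\operatorname{Var}_tR^t\ge c\operatorname{Var}_tm\ge c\tau^2|\beta_s|^2/d.$$

The average within-bin variance of $R^t$ is at most $\tau^2|\beta_s|^2V$, where $V$ is the sum of the average within-bin variances of the coordinates of $W$. Since $\mathbb EV=d/(6K)$, we have $V\le d^{-3/2}$ with probability $1-o(1)$. Subtracting, the population bin risks satisfy

$$\operatorname{Var}_bR_b(\beta)\ge c|\beta_s|^2/d^2.$$

**Sampling error.** With probability $1-o(1)$, every bin holds at least $n/(2K)$ samples. Put

$$\mathcal E^2=\frac1K\sum_b\sup_{\beta\in\mathcal B}|\hat R_b(\beta)-R_b(\beta)|^2.$$

Given such bin counts, symmetrization and the contraction inequality give $\mathbb E\mathcal E^2\le CdK/n\le Cd^{-4}$. Hence $d^3\mathcal E^2\to0$ in probability.

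**Conclusion.** The objective at $\beta^{\rm inv}$ is at most $R_0(\beta^{\rm inv})+\mathcal E+d^3\mathcal E^2$. The mean empirical risk is convex, equals $\log2$ at the origin, and exceeds 1 on the boundary of $\mathcal B$. It therefore exceeds 1 outside $\mathcal B$, so minimizers exist and lie in $\mathcal B$.

Since $\operatorname{Var}_b\hat R_b\ge\frac12\operatorname{Var}_bR_b-\mathcal E^2$, comparison with $\beta^{\rm inv}$ gives

$$R_0(\hat\beta)+cd\,|\hat\beta_s|^2\le R_0(\beta^{\rm inv})+o_{\mathbb P}(1).$$

Thus $|\hat\beta_s|\to0$ in probability, and (R2) completes the proof. ∎
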